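# Sharp bounds on the instability of innovation predictors for linear switched systems identified under i.i.d. switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic linear switched system in innovation form can be identified from one experiment with i.i.d. switching and then used as a predictor under other switching signals. We determine how unstable this predictor can be in the limit of infinite data, for plants that are stable under arbitrary switching and have nonsingular sensor noise. For $d\ge2$ modes and order at most $n$, some choice of switching probabilities makes its joint spectral radius at most $\sqrt{\min\{n,d\}}+\varepsilon$. The constant is optimal. For $n\ge2$ it is approached, for all probabilities at once, by single-output plants whose Kalman predictor uses only one past sample. For a fixed experiment and a fixed switching signal, the worst growth rate over all plants is given by a Kullback–Leibler divergence, and all predictors are stable exactly when the signal is a normal sequence. For plants with $n$ states, experiments made of independent blocks of length $m$ change the optimal constant to $\min\{n,d^m\}^{1/(2m)}$. Markov experiments of order $m-1$ do no better when $\min\{n,d^m\}$ is an $m$th power.

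## I. Introduction

We study the predictors obtained by identifying a stochastic *linear switched system* (LSS)

$$
\begin{aligned}
x(t+1)&=A_{\theta(t)}x(t)+B_{\theta(t)}u(t)+K_{\theta(t)}v(t),\\
y(t)&=Cx(t)+Du(t)+Fv(t)+\eta(t).
\end{aligned}\tag{1}
$$

Here $u$ is the input, $v$ the process noise and $\eta$ the sensor noise. The observed switching process $\theta$ takes values in $\Sigma=\{1,\dots,d\}$, where $d\ge2$. We call (1) the *plant*.

**Motivation and context:** Let $\theta$ be i.i.d. with probabilities $p=(p_\sigma)$. Rouphael, Mejari, Petreczky and Belkoura [1] proved that the plant then has a minimal realization $(\{\hat A_\sigma,\hat B_\sigma,\hat K_\sigma\},\hat C,\hat D)$ in innovation form, unique up to isomorphism. They also gave a consistent algorithm for estimating it, including the noise gains $\hat K_\sigma$. For a switching signal $q$, these gains define the predictor

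$$
\begin{aligned}
\hat x(t+1)&=M_{q(t)}\hat x(t)+\hat B_{q(t)}u(t)+\hat K_{q(t)}\big(y(t)-\hat Du(t)\big),\\
\hat y(t)&=\hat C\hat x(t)+\hat Du(t),\qquad M_\sigma=\hat A_\sigma-\hat K_\sigma\hat C .
\end{aligned}\tag{2}
$$

In [1], random switching is only a means of excitation, and the model is intended for all switching signals. The gains, however, are tuned to averages taken under $p$. Since the experimenter chooses $p$, one may hope to strengthen [1] by finding an experiment that makes (2) stable for every $q$. We determine how close one can come to this.

**Contribution:** For plants that are stable under arbitrary switching and have nonsingular sensor noise, we prove the following.

1. For the worst plant of order at most $n$, the best i.i.d. experiments give the growth rate $\sqrt{\min\{n,d\}}$ (Theorem 1). The Kalman predictors of our extremal plants have finite impulse response, so the instability comes from the identification.
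2. Replacing (2) by an everywhere stable LSS predictor of nearly equal accuracy can require arbitrarily many states, even at order two (Proposition 1).
3. We compute the worst growth rate along each individual switching signal (Theorem 2).
4. We find the optimal rate for block experiments and, for certain state dimensions, for a larger class that contains Markov experiments (Theorem 3).

These results limit extensions of [1]. They do not contradict its theorems, which do not assert stability of (2) under arbitrary switching.

**Related work:** The theory in [1] builds on [2] and [3]. Our Riccati equation is that of the Markov jump filter [4], and Lemmas 1 and 2 use standard arguments. Finite-sample bounds for the input part of an LSS appear in [5]. The stability of an input-output map is related to that of its minimal realizations in [6]. We know of no earlier sharp bound for an identified predictor under switching different from that of the experiment.

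For a *fixed* set of matrices, the joint spectral radius is within a factor $\sqrt d$ of the root-mean-square growth rate under uniform switching [7], [8]. It is within a factor $\sqrt n$ of the best ellipsoidal bound [9]. Comparisons with Markov switching appear in [10]. The $\sqrt d$ half of our upper bound is the inequality of [7], [8]. The $\sqrt n$ half needs another argument, because our matrices, and even their size, change with $p$. It resembles the Kiefer–Wolfowitz theorem of optimal design [11], and its proof uses Browder's partition-of-unity device [12].

Theorem 2 is an analogue for predictors of the Schnorr–Stimm theorem on finite-state gambling [13] and its quantitative form [14], from which we take the notion of divergence.

## II. Technical preliminaries

**Words:** For $w=\sigma_1\cdots\sigma_k$, put $|w|=k$, $p_w=p_{\sigma_1}\cdots p_{\sigma_k}$ and $M_w=M_{\sigma_k}\cdots M_{\sigma_1}$. Let $\mu_w(t)$ be the indicator of the event $\theta(t-k+1)\cdots\theta(t)=w$. For a process $r$, put

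$$z^r_w(t)=\mu_w(t-1)\,r(t-|w|).$$

This is the notation of [1] without the normalization. For the empty word, $z_w^r=r$. We write $q[i,j)$ for $q(i)\cdots q(j-1)$. All $p_\sigma$ are positive unless stated otherwise.

**Growth rates:** The spectral radius is denoted by $\rho$. The joint spectral radius of a finite set of matrices is

$$\operatorname{jsr}\{M_\sigma\}=\lim_{k\to\infty}\max_{|w|=k}\|M_w\|^{1/k}=\sup_{|w|\ge1}\rho(M_w)^{1/|w|}.$$

The second equality is the Berger–Wang theorem [15]. The set is *mean-square stable for $p$* if $\sum_{|w|=k}p_wM_wM_w^T\to0$ as $k\to\infty$.

**Innovation form:** Let $\mathcal H_t$ be the closed span in $L^2$ of the components of $u(t)$, $z^u_w(t)$ and $z^y_w(t)$, $|w|\ge1$. The *innovation* $e(t)$ is $y(t)$ minus its orthogonal projection onto $\mathcal H_t$. A stationary, mean-square stable realization is in *innovation form* if its noise is $e$ and enters the output equation with coefficient $I$. By [1, Theorem 1], if $y$ has a stationary LSS realization and $e$ has nonsingular covariance, then some realization of minimal dimension is in innovation form, and any two such realizations are isomorphic.

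## III. Plants, experiments and predictors

Throughout, a plant is a system (1) that satisfies the following assumption. Its numbers of inputs, outputs and noises are arbitrary.

**Assumption 1.** (1) $\operatorname{jsr}\{A_\sigma\}<1$. (2) The processes $u,v,\eta$ are centered i.i.d. Gaussian, with covariances $I$, $I$ and $R\succ0$. They are independent of each other and of $\theta$.

### A. Experiments and the Riccati equation

**Definition 1 (Experiment).** An *experiment $\mathcal E$ of memory $m$* consists of:

- a finite set $S$, partitioned into phases $S_i$, $i\in\mathbb Z_m$;
- a strongly connected transition map $(s,\sigma)\mapsto s\cdot\sigma$ that takes $S_i$ into $S_{i+1}$, such that $s\cdot w$ depends only on $w$ and the phase of $s$ when $|w|\ge m-1$;
- positive probabilities $P(\sigma\mid s)$.

It draws $\theta(t)$ from $P(\cdot\mid s(t))$ and sets $s(t+1)=s(t)\cdot\theta(t)$.

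For $m=1$ there is one state, and we obtain the i.i.d. experiments of [1]. Taking $S=\mathbb Z_m\times\Sigma^{m-1}$ gives all Markov chains of order $m-1$ with positive transition probabilities. A *block experiment* concatenates independent words drawn from a positive distribution on $\Sigma^m$. Its state is the part of the current block emitted so far.

Let $\pi$ be the stationary law of $s(t)$, and put $b(s,\sigma)=\pi_sP(\sigma\mid s)/\pi_{s\cdot\sigma}$. These weights sum to one over the transitions entering any given state. For $\Pi\succeq0$, define

$$
\begin{aligned}
L_\sigma(\Pi)&=(A_\sigma\Pi C^T+K_\sigma F^T)(C\Pi C^T+FF^T+R)^{-1},\\
\mathcal R_\sigma(\Pi,L)&=(A_\sigma-LC)\Pi(A_\sigma-LC)^T+(K_\sigma-LF)(K_\sigma-LF)^T+LRL^T,
\end{aligned}
$$

and $\mathcal R_\sigma(\Pi)=\mathcal R_\sigma(\Pi,L_\sigma(\Pi))$. The *filter of the experiment* is the stationary Markov jump filter with gains $L_\sigma(\Pi_s)$, where

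$$\Pi_{s'}=\sum_{s\cdot\sigma=s'}b(s,\sigma)\,\mathcal R_\sigma(\Pi_s),\qquad s'\in S.\tag{3}$$

Its transition matrices are $\bar A_{s,\sigma}=A_\sigma-L_\sigma(\Pi_s)C$. We omit $s$ when $m=1$.

**Lemma 1.** Equation (3) has exactly one positive semidefinite solution. It is the limit of the iteration of (3) from zero, and it is continuous in $P$. The linear map

$$\Phi(X)_{s'}=\sum_{s\cdot\sigma=s'}b(s,\sigma)\bar A_{s,\sigma}X_s\bar A_{s,\sigma}^T$$

on tuples of symmetric matrices satisfies $\rho(\Phi)<1$.

The proof is in Appendix A.

### B. The identified predictor

**Definition 2.** For an i.i.d. experiment $p$, let $n(p)$ be the dimension of the minimal innovation form, and let $M_\sigma(p)$ be the matrices in (2). The *order* of the plant is $\max_pn(p)$. For $q:\mathbb N\to\Sigma$, put

$$\gamma(p)=\operatorname{jsr}\{M_\sigma(p)\},\qquad \gamma(p,q)=\limsup_{T\to\infty}\|M_{q[0,T)}(p)\|^{1/T}.$$

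Both rates are zero if $n(p)=0$.

The order is at most the number of states of the plant, and $\gamma(p,q)\le\gamma(p)$.

**Lemma 2.** For every $p$, the innovation has nonsingular covariance, and the following hold.

1. The minimal innovation form is a minimal deterministic realization of its map $(u,e)\mapsto y$.
2. The set $\{M_\sigma(p)\}$ is mean-square stable for $p$.
3. For $|w|\ge1$, the matrices $M_w(p)$ and $\bar A_w(p)$ have the same eigenvalues of modulus at least one.

The proof is in Appendix B.

### C. Echo plants

All our lower bounds come from one family.

**Definition 3 (Echo plant).** Fix a length $\ell\ge1$, weights $c_w\ge0$ for $w\in\Sigma^\ell$, and $\delta>0$. Let $v,\eta$ be scalar, with $R=\delta^2$. The *echo plant* is

$$y(t)=\xi(t)+c(t)\xi(t-\ell)+\eta(t),\qquad c(t)=\sum_{|w|=\ell}c_w\mu_w(t-1).\tag{4}$$

It is *plain* if $\xi=v$. It is *gated by* $\omega\in\Sigma^\ell$ if $\xi(t)=(1-\mu_\omega(t-1))v(t-\ell)$.

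To see that (4) is a plant, note that for $w=\sigma_1\cdots\sigma_k$ the shift register

$$x_1(t+1)=\mu_{\sigma_1}(t)v(t),\qquad x_{j+1}(t+1)=\mu_{\sigma_{j+1}}(t)x_j(t)\quad(1\le j<k)\tag{5}$$

has $x_k=z^v_w$. Apart from $\eta$, the output (4) is a finite linear combination of the processes $z^v_w$. It therefore has a realization (1) with $B_\sigma=0$, $D=0$ and $\operatorname{jsr}\{A_\sigma\}=0$.

**Lemma 3.** For an echo plant and an i.i.d. experiment $p$, put $g=E[\xi(t)^2]$ and $\kappa=\sum_wp_wc_w^2$. Let $a$ be the unique positive root of

$$a=\frac{\delta^2}{g}+\frac{\kappa a}{1+a},\tag{6}$$

and put $\beta=1/(1+a)$. Then

$$y(t)=e(t)+\beta c(t)e(t-\ell),\qquad E[e(t)^2]=g(1+a).\tag{7}$$

Under any switching signal, the identified predictor started from rest computes

$$\hat y(t)=-\sum_{j\ge1}(-\beta)^j\,c(t)c(t-\ell)\cdots c(t-(j-1)\ell)\,y(t-j\ell),\tag{8}$$

where outputs before the starting time count as zero. If $\kappa\le1$, $g\ge\frac12$ and $\delta\le\frac12$, then $a\le2\delta$.

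The proof is in Appendix C.

## IV. Main result on i.i.d. experiments

**Theorem 1 (Best i.i.d. experiment).** Let $n\ge1$ and $\ell=\min\{n,d\}$. In parts 2 and 3, let $n\ge2$ and $0<\delta\le\frac12$, and put $\Gamma_\delta=\sqrt\ell/(1+2\delta)$.

1. For every plant of order at most $n$ and every $\varepsilon\in(0,1)$, there is $p$ with all $p_\sigma\ge\varepsilon/d$ such that
$$\gamma(p)\le\sqrt{\ell/(1-\varepsilon)}.$$
2. Let $q=12\cdots\ell\,12\cdots\ell\cdots$. There is a single-output plant of order at most $\ell$ such that
$$\gamma(p,q)\ge\Gamma_\delta\quad\text{for every }p.$$
It has $\operatorname{jsr}\{A_\sigma\}=0$, and its Kalman predictor $E[y(t)\mid\theta,\ y(\tau),\ \tau<t]$ uses no output other than $y(t-\ell)$. Under the periodic extension of $q$ to $\mathbb Z$, its output samples are independent with variance at most $1+\delta^2$. Yet the identified predictor, started from rest at time zero, satisfies $E[\hat y(t)^2]\ge\delta^2\Gamma_\delta^{2t}$ at $t=\ell,2\ell,\dots$.
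3. There is a plant with $\ell$ outputs and order at most $\ell$ such that $\max_\sigma\rho(M_\sigma(p))\ge\Gamma_\delta$ for every $p$.

In particular, for $n\ge2$,

$$\sup_{\text{plants of order}\le n}\ \inf_p\ \gamma(p)=\sqrt{\min\{n,d\}}.$$

The proof is in Appendix D. Part 1 is a fixed-point argument in which the experiment imitates the mode frequencies of the signals that destabilize its own predictor. Part 2 uses the echo plant gated by $\omega=12\cdots\ell$ whose only nonzero weight is $c_\omega=\ell^{\ell/2}$.

In that plant, the gate prevents an echo from producing a further echo. The covariances used in [1] average over the modes that control the gate. The identified model therefore allows chains of echoes, and its predictor tries to cancel chains that never occur. Part 3 shows that a dwell-time restriction does not help when several outputs are allowed, since constant signals already attain the rate.

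**Remark 1 (Other estimators).** Any mean-square stable LSS predictor with the least prediction error under $p$ computes the projection onto $\mathcal H_t$. Comparing the coefficients of the orthogonal variables $z^\eta_w(t)$ shows that it has the same impulse response from $y$ as (2). Exact minimization of the prediction error, the aim of the refinement in [1, Remark 5], therefore gives the same instability.

**Remark 2 (Robustness).** For $m=1$, the proof of Lemma 1 also allows zero probabilities, and it gives joint continuity in $p$ and the plant matrices. Let $1<\Gamma<\Gamma_\delta$. By Lemma 2 and compactness of the closed simplex, every plant sufficiently close to that of part 2 has $\gamma(p)>\Gamma$ for all $p$. The order of such a plant may exceed $\ell$.

One could give up a little accuracy in exchange for stability. The next result shows what this costs in dimension.

**Proposition 1.** Take the plant of Theorem 1, part 2, with $\ell=d$ and uniform $p$. Let

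$$\zeta(t+1)=N_{\theta(t)}\zeta(t)+G_{\theta(t)}y(t),\qquad \check y(t)=H\zeta(t)$$

be any stationary predictor with $k$ states and $\operatorname{jsr}\{N_\sigma\}<1$. Then

$$\frac{E[(y(t)-\check y(t))^2]}{E[e(t)^2]}\ge\frac{1}{1+2\delta}\Big(1+\frac1{3k+1}\Big).$$

The proof is in Appendix E. Thus an error ratio of at most $1+\delta$ requires $k\ge\frac1{12\delta}-\frac13$, even for $d=2$, where the plant has order two.

## V. Individual switching signals

We now fix both the experiment and the signal on which the predictor is used. For $w\in\Sigma^\ell$, let $\nu_T(w)$ be the fraction of times $0\le t<T$ at which $q[t,t+\ell)=w$. Put

$$\mathcal D_\ell(q\|p)=\limsup_{T\to\infty}\sum_{|w|=\ell}\nu_T(w)\log\frac{\nu_T(w)}{p_w},\qquad \mathcal D(q\|p)=\sup_{\ell\ge1}\frac{\mathcal D_\ell(q\|p)}{\ell}.$$

The signal $q$ is *$p$-normal* if $\nu_T(w)\to p_w$ for every word $w$. This is equivalent to $\mathcal D(q\|p)=0$.

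**Theorem 2.** Fix $p$ and $q$.

1. Every plant satisfies $\gamma(p,q)^{2\ell}\le n(p)\exp\mathcal D_\ell(q\|p)$ for all $\ell\ge1$.
2. Over plants of all orders,
$$\sup\gamma(p,q)=\exp\big(\tfrac12\mathcal D(q\|p)\big).$$
Single-output plants approach this supremum, and no plant attains it.

Consequently, if $q$ is $p$-normal, then $\gamma(p,q)<1$ for every plant. Otherwise $\gamma(p,q)>1$ for some plant.

The proof is in Appendix F.

That is, stability can be guaranteed for all plants only on signals that reproduce every word frequency of the experiment. No periodic signal does so, and almost no sample of an i.i.d. law $p'\ne p$ does so.

## VI. Experiments with memory

The filter of an experiment $\mathcal E$ can be run on any signal $q$ by setting $s(t+1)=s(t)\cdot q(t)$. Define

$$\gamma(\mathcal E)=\limsup_{T\to\infty}\ \max_{s(0),\,q}\ \|\bar A_{s(T-1),q(T-1)}\cdots\bar A_{s(0),q(0)}\|^{1/T}.$$

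For $m=1$, Lemma 2 shows that this equals $\gamma(p)$ whenever either number exceeds one.

**Theorem 3.** Let $n,m\ge1$ and $\ell=\min\{n,d^m\}$.

1. For every plant with at most $n$ states and every $\varepsilon\in(0,1)$, some block experiment of length $m$ satisfies
$$\gamma(\mathcal E)\le\big(\ell/(1-\varepsilon)\big)^{1/(2m)}.$$
2. For every $\Gamma<\ell^{1/(2m)}$, there is a single-output plant with $\ell$ states such that $\gamma(\mathcal E)\ge\Gamma$ for all block experiments of length $m$.
3. If $\ell$ is the $m$th power of an integer, the plant in part 2 can be chosen so that $\gamma(\mathcal E)\ge\Gamma$ for *all* experiments of memory $m$.

The proof is in Appendix G.

Thus memory $m\le\log_dn$ does not improve on the rate $\sqrt d$ at all. With blocks, the length needed to guarantee the rate $1+\varepsilon$ for $n\ge2$ states is asymptotic to $(\log n)/(2\varepsilon)$ as $\varepsilon\to0$. No block length guarantees stability for all plants with two states.

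## VII. Numerical example

Take the plant of Theorem 1, part 2, with $n=d=2$ and $\delta=0.1$:

$$y(t)=\xi(t)+2\mu_{12}(t-1)\xi(t-2)+\eta(t),\qquad \xi(t)=(1-\mu_{12}(t-1))v(t-2).$$

Here $g=1-p_1p_2$ and $\kappa=4p_1p_2$. By (7), in a suitable basis,

$$M_1=\begin{bmatrix}0&-2\beta\\0&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad\gamma(p)=\sqrt{2\beta}.$$

The following values come from solving (6).

| $p_1$ | $a$ | $\rho\big(\sum_\sigma p_\sigma M_\sigma\otimes M_\sigma\big)$ | $\gamma(p)$ |
|---|---|---|---|
| 0.50 | 0.122 | 0.891 | 1.335 |
| 0.30 | 0.061 | 0.864 | 1.373 |
| 0.10 | 0.017 | 0.590 | 1.402 |
| 0.01 | 0.011 | 0.197 | 1.407 |

Each predictor is mean-square stable on its own experiment. Since $a$ increases with $p_1p_2$, the first row is the best possible experiment. Even for that row, under the signal $1212\cdots$ the variance of $\hat y(50)$ exceeds $10^{10}$, while the output variance never exceeds $1.01$.

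## VIII. Conclusion

Under Assumption 1, an identified innovation form is a mean-square stable predictor on its own experiment. Under arbitrary switching, the best rate that i.i.d. experiments can guarantee is $\sqrt{\min\{n,d\}}$, and independent blocks lower this rate without ensuring stability.

One case remains open. For plants with $n$ states and general experiments of memory $m$, Theorem 3 places the optimal rate between $\sqrt{\min\{\lfloor n^{1/m}\rfloor,d\}}$ and $\sqrt{\min\{n^{1/m},d\}}$. We have not determined it when these numbers differ.

## Appendix

### A. Proof of Lemma 1

Inequalities between tuples are componentwise. Completing the square gives $\mathcal R_\sigma(\Pi)\preceq\mathcal R_\sigma(\Pi,L)$ for every $L$. Hence $\mathcal R_\sigma$ is monotone.

Let $\Phi_0$ be $\Phi$ with $A_\sigma$ in place of $\bar A_{s,\sigma}$. Each component of $\Phi_0^k(I)$ is a convex combination of the matrices $A_wA_w^T$, $|w|=k$. So $\Phi_0^k(I)\to0$ exponentially, uniformly in the experiment, and $\rho(\Phi_0)<1$.

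Taking $L=0$ bounds the right side of (3) by $\Phi_0(\Pi)+k_0I$, where $k_0=\max_\sigma\|K_\sigma\|^2$. The iteration from zero therefore increases to a solution. Moreover, every positive semidefinite solution is bounded by $k_0\sum_{k\ge0}\Phi_0^k(I)$.

Let $\Pi$ be any such solution, with gains $L_{s,\sigma}$, and put $\varrho=\rho(\Phi)$. Use the inner product $\langle Y,X\rangle=\sum_s\operatorname{tr}Y_sX_s$. The Perron–Frobenius theorem for cones gives a nonzero $Y\succeq0$ with $\Phi^*Y=\varrho Y$. Pairing (3) with $Y$ yields

$$(1-\varrho)\langle Y,\Pi\rangle\ge\sum_{s,\sigma}b(s,\sigma)\operatorname{tr}\big(Y_{s\cdot\sigma}L_{s,\sigma}RL_{s,\sigma}^T\big).$$

If $\varrho\ge1$, then $b(s,\sigma)Y_{s\cdot\sigma}L_{s,\sigma}=0$ for all $s,\sigma$, because $R\succ0$. This gives $\Phi_0^*Y=\Phi^*Y=\varrho Y$, a contradiction. Thus $\varrho<1$.

If $\Pi'\succeq0$ is another solution, inserting the gains of $\Pi$ gives $\Pi'-\Pi\preceq\Phi(\Pi'-\Pi)$. Iterating yields $\Pi'\preceq\Pi$, and by symmetry $\Pi'=\Pi$.

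Finally, along a convergent sequence of probabilities the solutions are bounded, and every limit point solves the limiting equation. Uniqueness gives continuity. ∎

### B. Proof of Lemma 2

Write $L_\sigma=L_\sigma(\Pi)$. By Lemma 1, the recursion

$$\tilde x(t+1)=\bar A_{\theta(t)}\tilde x(t)+(K_{\theta(t)}-L_{\theta(t)}F)v(t)-L_{\theta(t)}\eta(t)$$

has a causal stationary solution, with covariance $\Pi$. Put $e=C\tilde x+Fv+\eta$ and $x_f=x-\tilde x$. The covariance of $e$ is $Q=C\Pi C^T+FF^T+R\succ0$, and

$$x_f(t+1)=A_{\theta(t)}x_f(t)+B_{\theta(t)}u(t)+L_{\theta(t)}e(t),\qquad y=Cx_f+Du+e.\tag{9}$$

We check that $e$ is the innovation. Eliminating $e$ from (9) gives a recursion with the mean-square stable matrices $\bar A_\sigma$, driven by $u$ and $y$. Iterating it shows that the components of $y(t)-e(t)$ lie in $\mathcal H_t$. Next,

$$E[\tilde x(t+1)e(t)^T\mu_\sigma(t)]=p_\sigma(A_\sigma\Pi C^T+K_\sigma F^T-L_\sigma Q)=0.$$

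Later noises and modes are independent of the past, so propagating this identity gives $e(t)\perp z^e_w(t)$ for $|w|\ge1$. Also $e(t)\perp z^u_w(t)$ for all $w$, since $u$ is centered and independent of $(v,\eta,\theta)$. By (9), each $z^y_w(t)$ with $|w|\ge1$ lies in the closed span of these variables. Hence $e(t)\perp\mathcal H_t$.

Both (9) and the minimal innovation form expand $y(t)$ in the vectors $(z_w^u(t),z_w^e(t))$. These vectors are mutually orthogonal and have nonsingular covariances. So the two systems have the same Markov parameters from $(u,e)$ to $y$.

The minimal innovation form is span-reachable from $(u,e)$ and observable, since otherwise its reachable and observable part would be a smaller stationary realization. By [3], these two properties characterize deterministic minimality, and minimal realizations with the same Markov parameters are isomorphic. This proves part 1.

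It also identifies the minimal innovation form with the system that (9) induces on $\mathcal V/\mathcal N$. Here $\mathcal V$ is the span of the ranges of all $A_w[B_\sigma\ L_\sigma]$, and $\mathcal N=\mathcal V\cap\bigcap_w\ker CA_w$. Both spaces are invariant under all $A_\sigma$ and $\bar A_\sigma$. On $\mathcal V/\mathcal N$, the matrix $\bar A_\sigma$ induces $M_\sigma$, which gives part 2. On $\mathcal N$ and on the quotient by $\mathcal V$, it acts as $A_\sigma$. Since $\rho(A_w)<1$ for $|w|\ge1$, part 3 follows. ∎

### C. Proof of Lemma 3

Put $(\mathcal Tr)(t)=c(t)r(t-\ell)$. The variables $y(t)$ and $\xi(t)$ are independent of $\theta(t),\theta(t+1),\dots$. Hence

$$E[y(t)^2]=g(1+\kappa)+\delta^2,\qquad E[(\mathcal T^jy)(t)^2]=\kappa^jE[y(t)^2].$$

Equation (6) gives $\kappa\beta<1$, so $\kappa\beta^2<1$. Thus $e=\sum_{j\ge0}(-\beta\mathcal T)^jy$ converges in $L^2$. It satisfies $y=(1+\beta\mathcal T)e$ and $y(t)-e(t)\in\mathcal H_t$. It is orthogonal to all terms involving $u$. To identify it with the innovation, it remains to show that $e(t)\perp z_w^y(t)$ for $|w|\ge1$.

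Given $\theta$, two outputs are uncorrelated unless their times differ by $0$ or $\ell$, and

$$E[y(t)y(t-\ell)\mid\theta]=c(t)E[\xi(t-\ell)^2\mid\theta].$$

So we need only consider $w=w_1\cdots w_j$ with all $|w_i|=\ell$, and only the terms $j-1$, $j$ and $j+1$ of the series contribute. They give

$$E[e(t)z^y_w(t)]=(-\beta)^jp_wc_{w_1}\cdots c_{w_j}\Big(-\frac g\beta+g(1+\kappa)+\delta^2-\beta\kappa g\Big).$$

The bracket vanishes by (6). Also $E[e(t)^2]=E[e(t)y(t)]=E[y(t)^2]-\beta\kappa g=g(1+a)$. This proves (7).

Expansions in the $z^e_w$ are unique, so (7) gives the Markov parameters of the minimal innovation form. Started from rest under any switching signal, this system therefore maps $e$ to $(1+\beta\mathcal T)e$. Its predictor computes the inverse map $y\mapsto y-\hat y$, which gives (8).

Under the final assumptions, (6) gives $a^2/(1+a)\le2\delta^2\le\frac12$. Hence $a\le1$, and then $a^2\le4\delta^2$. ∎

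### D. Proof of Theorem 1

We need two lemmas.

**Lemma 4.** Let $\{M_\sigma\}$ be $r\times r$ matrices that are mean-square stable for $p$. There are $\varrho\in(0,1)$ and a Euclidean operator norm such that

$$\sum_{|w|=k}p_w\|M_w\|^2\le r\varrho^k\qquad\text{for all }k\ge1.$$

*Proof.* Let $\Psi(X)=\sum_\sigma p_\sigma M_\sigma XM_\sigma^T$ and $X=\sum_{k\ge0}\Psi^k(I)$. Then $\Psi(X)=X-I\preceq\varrho X$ for some $\varrho\in(0,1)$. In coordinates where $X=I$, we get $\sum_{|w|=k}p_wM_wM_w^T\preceq\varrho^kI$. Take traces. ∎

**Lemma 5.** Let $\Omega$ be a finite alphabet and $n\ge1$. For each positive probability vector $p$ on $\Omega$, let $\{M_\sigma(p)\}_{\sigma\in\Omega}$ be square matrices of size $r(p)\le n$ that are mean-square stable for $p$. Suppose that $p\mapsto\max\{1,\rho(M_w(p))\}$ is continuous for every nonempty word $w$. Then for every $\varepsilon\in(0,1)$ there is $p$ with all $p_\sigma\ge\varepsilon/|\Omega|$ and

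$$\operatorname{jsr}\{M_\sigma(p)\}^2\le\frac{\min\{n,|\Omega|\}}{1-\varepsilon}.$$

*Proof.* For uniform $p$, Lemma 4 gives $\|M_w\|^2\le n|\Omega|^{|w|}$. This settles the case $|\Omega|\le n$.

Otherwise put $\Gamma=\sqrt{n/(1-\varepsilon)}>1$. Let $\Delta$ be the compact convex set of probability vectors with all $p_\sigma\ge\varepsilon/|\Omega|$. Suppose that the joint spectral radius exceeds $\Gamma$ throughout $\Delta$. By the Berger–Wang theorem, the relatively open sets

$$U_w=\{p\in\Delta:\rho(M_w(p))>\Gamma^{|w|}\}$$

cover $\Delta$. Choose a finite subcover and a continuous partition of unity $\{\varphi_w\}$ subordinate to it. Let $f_w$ be the vector of letter frequencies of $w$. By Brouwer's theorem, some $p\in\Delta$ satisfies

$$p_\sigma=\frac{\varepsilon}{|\Omega|}+(1-\varepsilon)\sum_w\varphi_w(p)f_w(\sigma),\qquad\sigma\in\Omega .$$

Use the norm of Lemma 4 at this $p$. If $\varphi_w(p)>0$, submultiplicativity and the arithmetic–geometric mean inequality give

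$$\Gamma^2<\rho(M_w)^{2/|w|}\le\prod_\sigma\|M_\sigma\|^{2f_w(\sigma)}\le\sum_\sigma f_w(\sigma)\|M_\sigma\|^2 .$$

Averaging with the weights $\varphi_w(p)$ yields $\sum_\sigma p_\sigma\|M_\sigma\|^2>(1-\varepsilon)\Gamma^2=n$. This contradicts Lemma 4. ∎

**Part 1.** By Lemmas 1 and 2, the identified matrices $M_\sigma(p)$ satisfy the hypotheses of Lemma 5 with $\Omega=\Sigma$.

**Part 2.** Take the echo plant gated by $\omega=12\cdots\ell$, with $c_\omega=c:=\ell^{\ell/2}$ and all other weights zero. For every $p$ we have $p_\omega\le\ell^{-\ell}$. Hence $\kappa\le1$ and $g=1-p_\omega\ge\frac34$, so Lemma 3 gives

$$\beta c\ge\frac{c}{1+2\delta}\ge\Gamma_\delta^\ell .$$

Relation (7) is realized by one shift register of length $\ell$. By Lemma 2, $n(p)\le\ell$.

Extend $q$ periodically to $\mathbb Z$. By (8), the response at time $j\ell$ to a unit impulse in $y$ at time $-\ell$ has modulus $(\beta c)^{j+1}$. It is also at most a constant times $\|M_\omega^j\|$. Hence $\rho(M_\omega)\ge\beta c$ and $\gamma(p,q)\ge\Gamma_\delta$.

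We next compute the Kalman predictor. Given $\theta$, the variables $\xi(t)$ and $\eta(t)$ are independent of past outputs. The variable $\xi(t-\ell)$ vanishes unless $\mu_\omega(t-\ell-1)=0$. In that case $y(t-\ell)=v(t-2\ell)+\eta(t-\ell)$, and these two noises occur in no other output before time $t$. Therefore

$$E[y(t)\mid\theta,\ y(\tau),\ \tau<t]=\frac{c\,\mu_\omega(t-1)\big(1-\mu_\omega(t-\ell-1)\big)}{1+\delta^2}\,y(t-\ell).$$

Under $q$, we have $y(t)=\eta(t)$ when $\ell$ divides $t$, and $y(t)=v(t-\ell)+\eta(t)$ otherwise. These samples are independent. By (8),

$$\hat y(j\ell)=-\sum_{i=1}^j(-\beta c)^i\eta((j-i)\ell),$$

whose variance is at least $\delta^2(\beta c)^{2j}\ge\delta^2\Gamma_\delta^{2j\ell}$.

**Part 3.** For $i=1,\dots,\ell$, let output $i$ be the echo plant of length one gated by the letter $i$, whose only nonzero weight is $c_i=\sqrt\ell$. Use independent noises for different outputs. Given $\theta$, the outputs are independent and centered, so the innovation is computed separately for each of them. Each needs one state, so the order is at most $\ell$.

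For any $p$, some $i\le\ell$ has $p_i\le1/\ell$. For that output, $\kappa\le1$ and $g\ge\frac12$. By (8), its impulse response under the constant signal $i$ has modulus $(\beta\sqrt\ell)^j$ at lag $j$. Hence $\rho(M_i(p))\ge\Gamma_\delta$. ∎

### E. Proof of Proposition 1

Here $c=d^{d/2}\ge2$ and $p_\omega=c^{-2}$. Write $y-\check y=\sum_wh(w)z_w^y$, where $h=1$ on the empty word and $h(\sigma w)=-HN_wG_\sigma$. By (4),

$$z^y_w=z^\xi_w+c\,z^\xi_{\omega w}+z^\eta_w .$$

The variables $z^\xi_w(t)$ and $z^\eta_w(t)$ are mutually orthogonal, and $E[z^\xi_w(t)^2]=gp_w$. Put $\alpha_j=c^{-j}h(\omega^j)$. Keeping only the terms $z^\xi_{\omega^j}$ gives

$$E[(y(t)-\check y(t))^2]\ge g\Big(1+\sum_{j\ge1}(\alpha_j+\alpha_{j-1})^2\Big).\tag{10}$$

With $G'=N_{2\cdots d}\,G_1$, we have

$$\alpha(z):=\sum_{j\ge0}\alpha_jz^j=1-\frac zcH\Big(I-\frac zcN_\omega\Big)^{-1}G'.$$

The eigenvalues $\lambda_1,\dots,\lambda_k$ of $N_\omega/c$ have modulus at most $\frac12$. Put $\lambda_0=0$.

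The sum in (10) is the squared $H^2$ norm of $\phi(z)=((1+z)\alpha(z)-1)/z$, and $\phi(-1)=1$. The function $\phi$ is a polynomial of degree at most $k$ divided by $\prod_{i=0}^k(1-\lambda_iz)$. The space of such functions has the Takenaka–Malmquist orthonormal basis [16]

$$\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{j<i}\frac{z-\bar\lambda_j}{1-\lambda_jz},\qquad i=0,\dots,k.$$

The Cauchy–Schwarz inequality at $z=-1$ gives

$$1\le\|\phi\|^2\sum_{i=0}^k\frac{1-|\lambda_i|^2}{|1+\lambda_i|^2}\le(3k+1)\|\phi\|^2.$$

Insert this in (10) and divide by $E[e(t)^2]\le g(1+2\delta)$. ∎

### F. Proof of Theorem 2

Below, $k_1$ and $k_2$ are positive constants independent of $T$, and $0^0=1$.

**Upper bounds.** We may assume $r=n(p)\ge1$. Take the norm and the number $\varrho$ from Lemma 4, and fix $\ell$. The numbers $\psi(w)=p_w\|M_w\|^2/(r\varrho^\ell)$, $|w|=\ell$, have sum at most one.

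For each residue $i$ modulo $\ell$, cut $q[0,T+\ell-1)$ into the windows $q[t,t+\ell)$ with $t\equiv i$ and $0\le t<T$, together with fewer than $2\ell$ remaining letters. Multiplying the $\ell$ resulting norm bounds gives

$$\|M_{q[0,T+\ell-1)}\|^{2\ell}\le k_1\prod_{t=0}^{T-1}\|M_{q[t,t+\ell)}\|^2=k_1(r\varrho^\ell)^T\prod_{|w|=\ell}\Big(\frac{\psi(w)}{p_w}\Big)^{T\nu_T(w)}.$$

By Gibbs' inequality, replacing $\psi$ by $\nu_T$ does not decrease the last product. Hence

$$\gamma(p,q)^{2\ell}\le r\varrho^\ell\exp\mathcal D_\ell(q\|p).$$

This proves part 1. Since $\mathcal D_\ell\le\ell\mathcal D$ and $\mathcal D\le\max_\sigma\log(1/p_\sigma)<\infty$, letting $\ell\to\infty$ gives $\gamma(p,q)^2\le\varrho\exp\mathcal D<\exp\mathcal D$.

**Lower bound.** Fix $\ell$. Choose a sequence of times $T$ along which $\nu_T$ converges on $\Sigma^\ell$ to a distribution $\nu$ with $\sum_w\nu(w)\log(\nu(w)/p_w)=\mathcal D_\ell(q\|p)$. For $\delta\le\frac12$, take the plain echo plant with

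$$c_w^2=(1-\delta)\frac{\nu(w)}{p_w}+\delta>0 .$$

Then $\kappa=g=1$, so $\beta\ge1/(1+2\delta)$.

Extend $q$ arbitrarily to negative times. For $t\ge0$, let $t_0\in\{-\ell,\dots,-1\}$ be congruent to $t$ modulo $\ell$. By (8), the response at time $t$ to a unit impulse at time $t_0$ has modulus $\prod_\tau\beta c_{q[\tau,\tau+\ell)}$, where $\tau=t_0,t_0+\ell,\dots,t-\ell$. It is at most a constant times $\|M_{q[0,t)}\|$. Multiplying over $\ell$ consecutive values of $t$ gives

$$\prod_{t=T}^{T+\ell-1}\|M_{q[0,t)}\|\ge k_2\,\beta^T\prod_{|w|=\ell}c_w^{T\nu_T(w)}.$$

Passing to the limit along the chosen sequence,

$$2\ell\log\gamma(p,q)\ge\mathcal D_\ell(q\|p)+\log(1-\delta)-2\log(1+2\delta).$$

Let $\delta\to0$ and take the supremum over $\ell$. ∎

### G. Proof of Theorem 3

For a word $w$, let $P(w\mid s)$ and $b(s,w)$ be the products of $P$ and of $b$ along the path from $s$ labelled $w$. Then $b(s,w)=\pi_sP(w\mid s)/\pi_{s\cdot w}$. In particular, the two products agree on closed paths.

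**Part 1.** Let $p$ be a positive distribution on $\Omega=\Sigma^m$. Phase $0$ of its block experiment consists of a single state. For $w\in\Omega$, let $M_w(p)$ be the product of the matrices $\bar A_{s,\sigma}$ along the block $w$ from this state.

On phase $0$, the map $\Phi^m$ acts as $X\mapsto\sum_{w\in\Omega}p(w)M_wXM_w^T$. By Lemma 1, the matrices $M_w(p)$ are continuous in $p$ and mean-square stable for $p$. Incomplete blocks contribute bounded factors, so $\gamma(\mathcal E)^m=\operatorname{jsr}\{M_w(p)\}$. Now apply Lemma 5.

**Parts 2 and 3.** Lempel [17] proved that for every $\ell\le d^m$ there is a word $\omega=\omega_1\cdots\omega_\ell$ over $\Sigma$ whose periodic extension has $\ell$ distinct windows of length $m$. For part 2, take any such word. For part 3, write $\ell=r^m$ and take such a word over $r\le d$ letters. It is then a de Bruijn word: every word of length $m$ over these letters occurs exactly once per period.

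Take the plain echo plant whose only nonzero weight is $c_\omega=c:=\ell^{\ell/(2m)}$, realized by the register (5). If $f_1,\dots,f_\ell$ is the standard basis, then $C=cf_\ell^T$, $F=1$ and $A_\sigma f_\ell=0$.

*Step 1: the filter.* For diagonal $\Pi$, put $a=\delta^2+c^2\Pi_{\ell\ell}$. Since $A_\sigma\Pi C^T=0$,

$$L_\sigma(\Pi)=\frac{K_\sigma}{1+a},\qquad\mathcal R_\sigma(\Pi)=A_\sigma\Pi A_\sigma^T+\frac a{1+a}K_\sigma K_\sigma^T .$$

The last matrix is diagonal. By Lemma 1, the solution of (3) is therefore diagonal. Put $\tau(s)=s\cdot\omega$. Following the diagonal entries through the register gives

$$a_{s'}=\delta^2+c^2\sum_{\tau(s)=s'}b(s,\omega)\frac{a_s}{1+a_s}.\tag{11}$$

The product of the filter matrices along $\omega$ from $s$ maps

$$f_\ell\mapsto-\frac c{1+a_s}f_\ell.\tag{12}$$

*Step 2: an improbable cycle.* For $i\in\mathbb Z_m$ and $j\in\mathbb Z_\ell$, let $s_{i,j}$ be the state of phase $i$ reached after reading at least $m-1$ letters of the periodic word, stopping just before the letter in position $j+1$. This is well defined by Definition 1.

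Put $s_i=s_{i,0}$. The map $\tau^m$ sends all of $S_i$ to $s_i$, and $\tau$ permutes the states $s_i$. With $P_{i,j}=P(\omega_{j+1}\mid s_{i,j})$, we claim that

$$\prod_iP(\omega\mid s_i)=\prod_{i,j}P_{i,j}\le\ell^{-\ell}=c^{-2m}.\tag{13}$$

For a block experiment, $\prod_{i=0}^{m-1}P_{i,j+i}$ is the probability of the window that starts in position $j+1$. The $\ell$ windows are distinct blocks, so their probabilities have sum at most one. Their product is therefore at most $\ell^{-\ell}$.

In part 3, fix $i$ and group the positions $j$ by the preceding $m-1$ letters. There are $r^{m-1}$ groups. Within a group the state $s_{i,j}$ is constant, and each of the $r$ letters follows exactly once. Each group thus contributes at most $r^{-r}$, so $\prod_jP_{i,j}\le r^{-\ell}$. Multiplying over the $m$ phases proves (13).

By (13), some cycle $O$ of $\tau$ on $\{s_i\}$ satisfies

$$\prod_{s\in O}c^2b(s,\omega)=\prod_{s\in O}c^2P(\omega\mid s)\le1.\tag{14}$$

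Its length divides $m$.

*Step 3: a bound uniform in the experiment.* Put $\Lambda=\sum_{j=0}^{m-1}c^{2j}$. Apply (11) $m$ times, using $a/(1+a)\le a$ except at the last application. The weights of paths of a given length entering a state sum to one, so

$$a_{s'}\le\Lambda\delta^2+c^{2m}\sum_{\tau^m(s)=s'}b(s,\omega^m)\frac{a_s}{1+a_s}.$$

If $s'$ is not one of the $s_i$, the sum is empty and $a_{s'}\le\Lambda\delta^2$.

If $s'=s_i\in O$, the sum runs over $S_i$. By (14), the term $s=s_i$ has total coefficient at most one. By the preceding case, the other terms together contribute at most $c^{2m}\Lambda\delta^2$. Hence

$$\frac{a_s^2}{1+a_s}\le(1+c^{2m})\Lambda\delta^2,\qquad s\in O.$$

Thus $\max_{s\in O}a_s\to0$ as $\delta\to0$, uniformly over the experiments considered. Running the periodic signal from a state of $O$ and using (12) gives

$$\gamma(\mathcal E)\ge\Big(\frac c{1+\max_{s\in O}a_s}\Big)^{1/\ell}.$$

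The right side tends uniformly to $\ell^{1/(2m)}$. A sufficiently small $\delta$ therefore gives $\gamma(\mathcal E)\ge\Gamma$ for all these experiments. ∎
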